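\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[centering,includeheadfoot,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,esint}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Ys{Y_{\mathrm s}}
\def\Yf{Y_{\mathrm f}}
\def\Yr{Y_{\mathrm r}}
\def\bp{\mathbf p}
\def\bphi{\boldsymbol\varphi}

\title[Optimal weights in PDE models for deep neural networks]{Optimal Weights in PDE Models for Deep Neural Networks: Examples with Arbitrary Switching Sets and with Chattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study how optimal weights can depend on depth in the partial differential-integral equation (PDE) model for residual networks of Liu, Markowich and Portaro. The loss is the mean square error, the output layer is fixed, and biases and weights are confined to a box. The activation is smooth, Lipschitz and has positive derivative, and its value and second derivative are nonzero at one endpoint of the bias interval. This covers $\tanh$, $\arctan$, the logistic function and softplus, with every box. The product of the depth and the measure of the neuron set is assumed to be small.

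We construct three linearly independent inputs and an output layer for which every measurable set of depths is the switching pattern of an optimal network. For suitable labels the learning problem has exactly one minimizer. It is bang-bang, and a fixed block of its weights is maximal on the given set and minimal on the complement. Optimal weights therefore have, in general, no regularity in depth beyond boundedness and measurability.

We also construct a learning problem with three data and width eleven in which minimizers exist and all of them chatter: one weight alternates infinitely often between its bounds and then follows a singular arc. In particular, no minimizer has bounded variation.

\section{Introduction}
A residual neural network transforms its input through many small increments. As the number of layers grows, the layer index becomes a time variable and training becomes an optimal control problem \cite{E,HR,LCTE}. Liu and Markowich \cite{LM} let the width tend to infinity as well and obtained a partial differential-integral equation (PDE) on a continuum of neurons. Markowich and Portaro \cite{MP} developed the variational and control theory of this model for several training data. To return from the continuum to finitely many layers one samples the weights in depth, so it matters how regular the optimal weights are in this variable.

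Two results of \cite{MP} bear on this question. The first is the existence of minimizers in compact sets of controls \cite[Theorem 2]{MP}, illustrated at finite width by sets that are bounded in $\mathrm{BV}$. The second concerns pointwise bounds on the controls. For weakly linearly independent inputs and small depth, the Pontryagin principle places the parameters of each neuron with nonzero co-state on the boundary of the admissible set \cite[Propositions 6 and 8]{MP}. For one datum it gives an explicit bang-bang formula \cite{LM,MP}. One may hope to join the two results by showing that optimal controls in a box switch finitely often, or at least belong to some compact class. We show that this cannot be done, even for three linearly independent data and arbitrarily small depth.

Positive results on the depth dependence of minimizers typically use a penalty. Sobolev regularity is built into the problems of \cite{TG,HHK}. A sufficiently strong quadratic penalty gives Lipschitz controls \cite{BCFH}, and an $L^1$ penalty gives sparsity in time \cite{EG}. In the other direction, rough trained weights were observed numerically in \cite{CCRX}, and \cite{Up} contains a model control problem with an optimal control that is not Riemann integrable.

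The closest antecedents of our results belong to control theory. Fuller \cite{F} found that minimizing $\int x^2dt$ subject to $|\ddot x|\le1$ requires infinitely many switchings in finite time; see \cite{K,ZB} for the general theory of such chattering. Sussmann \cite{S} showed that for $C^\infty$ systems optimal controls need not be better than measurable, using vector fields tailored to the control. He also proved that for real analytic finite-dimensional systems with a scalar input entering linearly, every reachable state is reached by a control that is analytic on an open dense set. In the learning problem the dynamics cannot be tailored. The activation is prescribed, every neuron sees every other one, and all weights vary independently in the same interval. A mechanism must therefore be encoded in the data, and shown to be optimal against all other choices of the weights.

We obtain two results, for smooth increasing activations that are non-degenerate at an endpoint of the bias interval (see (A1)--(A3) below). In both, the product of the depth $T$ and the measure of the neuron set is small. Theorem \ref{thm:sets} realizes every measurable set $S\subset(0,T)$ as the switching pattern of the unique global minimizer. Only one of the three labels depends on $S$, and the activation may be analytic. Theorem \ref{thm:fuller} exhibits the Fuller phenomenon in every global minimizer of a network of width eleven. To our knowledge, neither phenomenon had been proved for residual networks with a standard activation.

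The two proofs share one construction. Two data with unreachable labels force the biases and weights into a prescribed pattern. On one block of weights they fix only an average, which lies in the interior of the admissible interval. The remaining freedom is invisible to these two data, but it steers the third. In the first example a continuum of neurons, each switching at its own depth, records the whole trajectory of the third datum in the final state. In the second example the prescribed pattern makes the third datum solve a nonlinear version of Fuller's problem.

In Section \ref{sec:model} we recall the model and state the assumptions. Section \ref{sec:two} constructs the problem with two data and determines all its solutions. Arbitrary switching sets are treated in Section \ref{sec:sets}, and networks of finite width in Section \ref{sec:fuller}.

\section{Forward propagation and the constrained learning problem}\label{sec:model}
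Let $Y\subset\R^d$ be the set of neuron identifiers. The inputs $f_I^{(j)}\in L^2(Y)$, $j=1,\dots,N$, are propagated by
\begin{align}\label{eq:forward}
\partial_tf^{(j)}=\sigma(\xi^{(j)}),\qquad \xi^{(j)}(y,t)=a(y,t)-\int_Yb(y,z,t)f^{(j)}(z,t)\,dz,\qquad f^{(j)}(0)=f_I^{(j)}.
\end{align}
As in \cite[Section 5]{MP}, the control set $\mathscr C$ consists of all measurable $(a,b)$ with $(a(y,t),b(y,z,t))\in A$ almost everywhere. For such controls \eqref{eq:forward} has a unique solution in $C([0,T];L^2(Y))$, since its right-hand side is Lipschitz in the state. We consider the regression task
\begin{align}\label{eq:loss}
\min_{(a,b)\in\mathscr C}J(a,b),\qquad J(a,b)=\frac1{2N}\sum_{j=1}^N\big\|Wf^{(j)}(T)-P^{(j)}\big\|_{L^2(Y)}^2 .
\end{align}
Here the $P^{(j)}$ are the labels and the output layer $W$ is a fixed bounded operator on $L^2(Y)$. In our theorems it has a kernel $w\in L^2(Y\times Y)$. The co-states solve
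\begin{align}\label{eq:backward}
\partial_tr^{(j)}(z,t)=\int_Yb(y,z,t)\,\sigma'(\xi^{(j)}(y,t))\,r^{(j)}(y,t)\,dy,\qquad r^{(j)}(T)=W^*\big(Wf^{(j)}(T)-P^{(j)}\big).
\end{align}
Suppose that $Y$ is divided into $M$ sets of equal measure, and that the inputs and controls are constant on these sets in the variables $y$ and $z$. Then \eqref{eq:forward} is the usual ODE model of a residual network, and we speak of a \emph{network of width $M$}.

Throughout we make the following assumptions:
\begin{enumerate}[label=(A\arabic*)]
\item (neurons and constraints) $Y$ is nonempty, bounded and open, and $A=[a_m,a_M]\times[b_m,b_M]$ with $a_m<a_M$ and $b_m<b_M$;
\item (activation) $\sigma\in C^3(\R)$ is Lipschitz continuous and $\sigma'>0$ on $\R$;
\item (non-degeneracy) $\sigma\sigma''$ is nonzero at $a_m$ or at $a_M$.
\end{enumerate}
For $\tanh$, $\arctan$, the logistic function and softplus, $\sigma\sigma''$ has at most one zero. Hence (A3) holds for every box.

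The Pontryagin principle says nothing when the co-state vanishes, and the boundary property of \cite{MP} requires independent states. Our examples avoid both degeneracies.
\begin{definition}
A minimizer of \eqref{eq:loss} is non-degenerate if $f^{(1)}(t),\dots,f^{(N)}(t)$ are linearly independent for every $t\in[0,T]$ and the vector $(r^{(1)},\dots,r^{(N)})(y,t)$ is bounded away from zero on $Y\times[0,T]$.
\end{definition}
In particular, a non-degenerate minimizer has positive loss.

We make three normalizations. Replacing $\sigma(\xi),f,a,P$ by $-\sigma(-\xi),-f,-a,-P$ if necessary, we assume that (A3) holds at $a_M$, and we write
\[
\sigma_0=\sigma(a_M)\neq0,\qquad\sigma_1=\sigma'(a_M)>0,\qquad\sigma_2=\sigma''(a_M)\neq0 .
\]
Next, \eqref{eq:forward} is unchanged if $t$ and $f$ are multiplied by $\kappa>0$ and $Y$ is dilated so that its measure is divided by $\kappa$. Thus only the product $|Y|T$ matters, and in the proofs we take $|Y|=1$. Finally we work with $c=-b$ and put
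\[
c_-=-b_M,\qquad c_+=-b_m,\qquad\Delta=c_+-c_-,\qquad c_0=\tfrac12(c_-+c_+).
\]

\section{Two training data - A singular family of optimal controls}\label{sec:two}
In this section $F=(f^{(1)},f^{(2)})$ takes values in $\R^2$, $e=(1,1)$, and $\sigma$ acts on each component.

\subsection{Construction of an extremal}
Put $\ell_0=-\frac12\operatorname{sign}\sigma_2$ and
\[
\bp(\lambda)=(\lambda+\ell_0,\;1-\lambda-\ell_0),\qquad\bphi(\ell)=(1-\ell-\ell_0,\;-\ell-\ell_0).
\]
Direct computation gives
\begin{gather}
\bp(\lambda)\cdot e=1,\qquad\bp(\lambda)\cdot\bphi(\ell)=\lambda-\ell,\label{eq:first}\\
\sigma_2\sum_j\bp_j(0)\bphi_j(0)^2\le-\frac{|\sigma_2|}4,\qquad
\sigma_2\sum_j\bp_j(\lambda)\bphi_j(1)^2\ge\frac{|\sigma_2|}4\quad\text{for }|\lambda-1|\le\frac14 .\label{eq:second}
\end{gather}

\begin{definition}
A layout is a finite partition of $Y$ into cells of positive measure, together with a function $\lambda:Y\to[0,4]$ and, on each cell, a constant threshold $\ell\in\{0,\dots,4\}$ and a constant sign $\iota\in\{\pm1\}$. We require the following.
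\begin{enumerate}[label=(\roman*)]
\item There is a source cell $\Ys$ with $(\lambda,\ell,\iota)=(\frac12,0,1)$. No other cell has threshold $0$.
\item There is a free cell $\Yf$ with $(\lambda,\ell,\iota)=(0,1,1)$.
\item There may be a recording cell $\Yr$, on which $\lambda$ is uniformly distributed over $(\frac34,\frac54)$. If it is present, $\Yf$ is the only cell with threshold $1$.
\item On each remaining cell $\lambda$ is a constant in $\frac12+\mathbb Z$.
\end{enumerate}
\end{definition}
Fix a layout. Statements about $\Yr$ are to be ignored when this cell is absent. For a small $\varepsilon>0$ we take the inputs
\[
F_I(z)=\varepsilon\,\iota(z)\,\bphi(\ell(z)).
\]
Let $E(y)=\Ys$ for $y\in\Yf$, let $E(y)=\Yf$ for $y\in\Yr$, and let $E(y)=\emptyset$ otherwise. Then $|\lambda(y)-\ell(z)|\ge\frac12$ whenever $z\notin E(y)$. Our candidate control has $a^*\equiv a_M$ and
\begin{align}\label{eq:pattern}
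c^*(y,z,t)=\begin{cases}c_+&\text{if }\iota(z)(\lambda(y)-\ell(z))>0,\\ c_-&\text{if }\iota(z)(\lambda(y)-\ell(z))<0,\end{cases}\qquad z\notin E(y).
\end{align}
It remains to define $c^*$ on the blocks $\Yf\times\Ys$ and $\Yr\times\Yf$.

Let $X=(X_K)$ be the vector of the means of $F$ over the cells $K$. Suppose that a neuron $y$ of $\Yf$ or $\Yr$ uses the bias $a_M$, the weights \eqref{eq:pattern}, and a constant weight $\gamma\in[c_-,c_+]$ on $E(y)$. Its pre-activation depends only on its cell, on $\gamma$ and on $X$. We denote it by $\xi_{\mathrm f}(\gamma;X)$ or $\xi_{\mathrm r}(\gamma;X)$. Given $p:Y\to\R^2$, set
\[
\eta_y(\gamma)=p(y)\cdot\sigma(\xi_{\mathrm f}(\gamma;X))\quad(y\in\Yf),\qquad
\eta_y(\gamma)=p(y)\cdot\sigma(\xi_{\mathrm r}(\gamma;X))\quad(y\in\Yr).
\]
At the initial means $X_I$ these pre-activations equal $a_Me+O(\varepsilon)$. If $p=\bp(\lambda')$ on $\Yf$ with $|\lambda'|\le1$, then \eqref{eq:first} gives $\eta_y'(c_0)=\varepsilon|\Ys|(\sigma_1\lambda'+O(\varepsilon))$ there. This vanishes for some $\lambda'=O(\varepsilon)$. With this value we put
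\[
p_I=\bp(\lambda')\ \text{ on }\Yf,\qquad p_I(y)=\bp(\lambda(y))\ \text{ elsewhere.}
\]
By \eqref{eq:second}, for $X=X_I$, $p=p_I$ and small $\varepsilon$ we have, on all of $[c_-,c_+]$,
\begin{align}\label{eq:curv}
\eta_y''\le-\tfrac18\varepsilon^2|\Ys|^2|\sigma_2|\quad(y\in\Yf),\qquad\eta_y''\ge\tfrac18\varepsilon^2|\Yf|^2|\sigma_2|\quad(y\in\Yr).
\end{align}

Now let $p=p_I+\pi$, where $\pi=(\pi_K)$ is constant on cells, and let $(X,\pi)$ be close to $(X_I,0)$. By the implicit function theorem, the concave function $\eta_y$, $y\in\Yf$, has an interior maximum point $\Gamma(X,\pi)$. The function $\Gamma$ is of class $C^1$ and $\Gamma(X_I,0)=c_0$. For the recording cell put
\[
\Sigma(X)=\sigma(\xi_{\mathrm r}(c_+;X))-\sigma(\xi_{\mathrm r}(c_-;X)).
\]
Since $\Sigma(X_I)=\varepsilon\Delta|\Yf|(\sigma_1\bphi(1)+O(\varepsilon))$, we have $\Sigma_1-\Sigma_2>0$. The identity
\begin{align}\label{eq:theta}
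(\bp(\lambda)+\pi_{\Yr})\cdot\Sigma(X)=(\Sigma_1-\Sigma_2)\big(\lambda-\Theta(X,\pi)\big),\qquad\lambda\in\R,
\end{align}
defines a $C^1$ function $\Theta$ with $\Theta(X_I,0)=1+O(\varepsilon)$. For $\lambda=\lambda(y)$, $y\in\Yr$, its left-hand side is $\eta_y(c_+)-\eta_y(c_-)$. We complete \eqref{eq:pattern} by the feedback
\begin{align}\label{eq:feedback}
c^*=\Gamma\ \text{ on }\Yf\times\Ys,\qquad
c^*=\begin{cases}c_+&\text{if }\lambda(y)>\Theta,\\c_-&\text{if }\lambda(y)\le\Theta\end{cases}\quad\text{on }\Yr\times\Yf .
\end{align}
With $\xi^*(y)=a_Me+\sum_Kc^*(y,K)|K|X_K$, consider the initial value problem
\begin{align}\label{eq:ham}
\dot X_K=\fint_K\sigma(\xi^*(y))\,dy,\qquad
\dot\pi_{K,j}=-\int_Yc^*(y,K)\,\sigma'(\xi_j^*(y))\,p_j(y)\,dy,\qquad(X,\pi)(0)=(X_I,0).
\end{align}
Because $\lambda$ is uniformly distributed on $\Yr$, the integrals over $\Yr$ are polynomials in $\Theta$ with $C^1$ coefficients. So \eqref{eq:ham} is a finite-dimensional ODE with a $C^1$ right-hand side, and it has a solution on some interval $[0,T_0]$. We write $\gamma(t)$ and $\vartheta(t)$ for $\Gamma$ and $\Theta$ along this solution.

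The value $\vartheta$ moves with nonzero speed. Indeed, differentiating $(\bp(\vartheta)+\pi_{\Yr})\cdot\Sigma=0$ at $t=0$ gives
\[
\dot\vartheta\,(\Sigma_1-\Sigma_2)+\dot\pi_{\Yr}\cdot\Sigma+\bp(\vartheta)\cdot\dot\Sigma=0 .
\]
Here $\Sigma=O(\varepsilon)$ and $\dot\pi=O(1)$. Moreover $\dot X_K=\sigma_0e+O(\varepsilon)$ for all $K$, so $\dot\Sigma=\Delta|\Yf|\sigma_1\sigma_0e+O(\varepsilon)$. It follows that
\[
\varepsilon\,\dot\vartheta(0)=-\sigma_0+O(\varepsilon)\ne0 .
\]

Let $F^*(y,t)=F_I(y)+\int_0^t\sigma(\xi^*(y,t'))\,dt'$. Its cell means are $X(t)$, and $c^*(y,\cdot,t)$ is constant on cells. Hence $F^*$ solves \eqref{eq:forward} with the control $(a^*,c^*)$. It is constant in $y$ on each cell other than $\Yr$. For $a\in[a_m,a_M]$ and measurable $c:Y\to[c_-,c_+]$, the Hamiltonian of the neuron $y$ is
\[
h_{y,t}(a,c)=p(y,t)\cdot\sigma\Big(ae+\int_Yc(z)F^*(z,t)\,dz\Big).
\]
At $t=0$, by \eqref{eq:first}, its derivatives satisfy
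\begin{align}\label{eq:mono}
\frac{\partial h}{\partial a}=\sigma'(a)+O(\varepsilon),\qquad
\frac{\delta h}{\delta c(z)}=\varepsilon\,\iota(z)\big(\sigma'(a)(\lambda(y)-\ell(z))+O(\varepsilon)\big),
\end{align}
uniformly in $y,z,a,c$.

We now fix $\varepsilon$ so small that all the above holds, and that the leading terms in \eqref{eq:mono} are at least twice the errors in size for $z\notin E(y)$. From here on, $C$ and $\nu$ denote large and small positive constants. They may depend on $\sigma$, $A$, the layout and $\varepsilon$, but not on $T$. We have $|F^*-F_I|+|p-p_I|\le Ct$. After decreasing $T_0\le1$, the following therefore holds on $[0,T_0]$:
\begin{itemize}
\item the derivatives in \eqref{eq:curv}, and those in \eqref{eq:mono} for $z\notin E(y)$, keep their signs and stay bounded away from zero, as does $\Sigma_1-\Sigma_2$;
\item $|\gamma-c_0|<\Delta/6$, $\vartheta\in(\frac34,\frac54)$ and $\dot\vartheta\neq0$.
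\end{itemize}

\subsection{Global optimality}
For $T\le T_0$ consider the linear terminal reward
\[
\Lambda(a,c)=\int_Yp(y,T)\cdot F(y,T)\,dy .
\]
Let $\mathcal F$ be the set of admissible controls such that, almost everywhere,
\begin{align}\label{eq:face}
a=a_M,\qquad c=c^*\ \text{ outside }\Yf\times\Ys,\qquad\fint_{\Ys}c(y,z,t)\,dz=\gamma(t)\ \text{ for }y\in\Yf .
\end{align}
Since $F^*$ is constant on $\Ys$, every control in $\mathcal F$ has the trajectory $F^*$.

\begin{proposition}\label{prop:face}
If $T_0$ is sufficiently small and $0<T\le T_0$, the set of maximizers of $\Lambda$ over all admissible controls is $\mathcal F$.
\end{proposition}
\begin{proof}
Let $(a,c)$ be admissible, let $F$ be its trajectory, and put $\delta F=F-F^*$. By Gronwall's inequality $|F|\le C$, and hence $\|\delta F(t)\|_\infty\le CT$. Define the defects
\[
\mathcal D(y,t)=h_{y,t}(a^*,c^*)-h_{y,t}(a,c),\qquad D(t)=\int_Y\mathcal D\,dy,\qquad\bar D=\int_0^TD\,dt,
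\]
where the controls are evaluated at the neuron $y$ and the time $t$.

\emph{Step 1: the defect controls the deviation.} Put
\[
d(y,t)=|a-a_M|+\int_{Y\setminus E(y)}|c-c^*|\,dz .
\]
For $y\in\Yf\cup\Yr$, let $\bar c$ and $\bar c^*$ be the means of $c$ and $c^*$ over $E(y)$, and put $\alpha=|\bar c-\bar c^*|/\Delta\in[0,1]$. For other $y$ put $\alpha=0$.

Move $a$ to $a_M$, and the weights outside $E(y)$ to $c^*$, along a segment. By \eqref{eq:mono} this increases $h_{y,t}$ by at least $\nu d$. For $y\in\Yf\cup\Yr$ the resulting value is $\eta_y(\bar c)$, because $F^*$ is constant on $E(y)$. On $\Yf$ the function $\eta_y$ is uniformly concave and has its maximum at $\gamma(t)$. On $\Yr$ it is uniformly convex, and by \eqref{eq:theta} its value at $\bar c^*$ exceeds its value at the other endpoint by at least $\nu|\lambda-\vartheta|$. Thus
\begin{align}\label{eq:defect}
\mathcal D\ge\nu\Big(d+\alpha^2\,\mathbf 1_{\Yf}+\big(\alpha|\lambda-\vartheta|+\alpha(1-\alpha)\big)\mathbf 1_{\Yr}\Big).
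\end{align}
For every $\delta>0$ we have $\int_{\Yr}\alpha\,dy\le C\delta+\delta^{-1}\int_{\Yr}\alpha|\lambda-\vartheta|\,dy$. (This is the usual source of quadratic growth in bang-bang problems, cf.\ \cite{CWW}.) Optimizing in $\delta$ and using $D\le C$, we obtain
\begin{align}\label{eq:sqrt}
\int_Y(d+\alpha)\,dy\le C\sqrt{D}.
\end{align}

\emph{Step 2: the states.} Let $\hat\xi=ae+\int_YcF^*dz$. Then $|\hat\xi-\xi^*|\le C(d+\alpha)$ and
\[
\partial_t\delta F=\sigma\Big(\hat\xi+\int_Yc\,\delta F\,dz\Big)-\sigma(\xi^*).
\]
By \eqref{eq:sqrt} and the inequalities of Gronwall and Cauchy--Schwarz,
\begin{align}\label{eq:state}
\|\delta F(t)\|_1\le C\sqrt{T\bar D}.
\end{align}
For $y\in\Ys$ the set $E(y)$ is empty. Hence $\partial_tF(y,t)$ differs by at most $Cd(y,t)$ from $\sigma(a_Me+\int_Yc^*(y,z,t)F(z,t)\,dz)$, which is the same for all $y\in\Ys$. Consequently there is $\kappa(t)\in\R^2$ with
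\begin{align}\label{eq:osc}
\int_{\Ys}|\delta F(y,t)-\kappa(t)|\,dy\le C\bar D .
\end{align}

\emph{Step 3: the cross term.} We estimate $\int_Y(c-c^*)\,\delta F\,dz$. The part outside $E(y)$ is at most $CTd$ in size. The part on $E(y)$ equals
\[
(\bar c-\bar c^*)\int_{E(y)}\delta F\,dz+\int_{E(y)}(c-\bar c)\,\delta F\,dz .
\]
The first term is at most $C\alpha\|\delta F\|_1$. For $y\in\Yf$ the second is at most $C\bar D$, by \eqref{eq:osc} and because $c-\bar c$ has mean zero. For $y\in\Yr$, convexity of $|\cdot-\bar c|$ on $[c_-,c_+]$ gives $\fint_{\Yf}|c-\bar c|\,dz\le2\Delta\alpha(1-\alpha)$, so the second term is at most $CT\alpha(1-\alpha)$. By \eqref{eq:defect} and \eqref{eq:sqrt},
\begin{align}\label{eq:cross}
\int_Y\Big|\int_Y(c-c^*)\,\delta F\,dz\Big|\,dy\le C\big(TD+\sqrt D\,\|\delta F\|_1+\bar D\big).
\end{align}

\emph{Step 4: conclusion.} The equation for $\pi$ in \eqref{eq:ham} yields
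\[
\frac d{dt}\int_Yp\cdot\delta F\,dy=-D+\sum_j\int_Yp_j\Big[\sigma\Big(\hat\xi_j+\int_Yc\,\delta F_j\,dz\Big)-\sigma(\hat\xi_j)-\sigma'(\xi_j^*)\int_Yc^*\delta F_j\,dz\Big]dy .
\]
By Taylor's formula the bracket is bounded by
\[
C\Big(\|\delta F\|_1^2+(d+\alpha)\|\delta F\|_1+\Big|\int_Y(c-c^*)\,\delta F\,dz\Big|\Big).
\]
We insert \eqref{eq:sqrt}, \eqref{eq:state} and \eqref{eq:cross} and integrate in time:
\[
\Lambda(a,c)-\Lambda(a^*,c^*)\le-\bar D+C\int_0^T\Big(T\bar D+\sqrt{T\bar DD}+TD+\bar D\Big)dt\le-(1-CT)\bar D .
\]
If $CT_0<1$, then $(a^*,c^*)$ is a maximizer and every maximizer has $\bar D=0$. By \eqref{eq:defect} this forces \eqref{eq:face}. Conversely, $\Lambda$ is constant on $\mathcal F$.
\end{proof}

\subsection{Adding a third datum}
We return to the loss \eqref{eq:loss}, with $N=3$, and write $g=f^{(3)}$. Let $\mathcal V$ be the finite-dimensional space spanned by the indicator functions of the cells and by $\lambda\mathbf 1_{\Yr}$. It contains both components of $p(\cdot,T)$.

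\begin{proposition}\label{prop:third}
Let $T_0$ be sufficiently small and $0<T\le T_0$. Assume that the range of $W^*$ contains $\mathcal V$, and choose $\omega_j$ with $W^*\omega_j=p_j(\cdot,T)$. Let $g_I\in L^\infty(Y)$ be non-constant on $\Ys$, and let $g^0$ be its trajectory under some control in $\mathcal F$. Set
\[
P^{(j)}=WF_j^*(T)+\omega_j\quad(j=1,2),\qquad P^{(3)}=Wg^0(T).
\]
Then the minimizers of $J$ over $\mathscr C$ are exactly the controls in $\mathcal F$ for which $Wg(T)=Wg^0(T)$. All of them are non-degenerate.
\end{proposition}
\begin{proof}
Expanding the squares gives
\[
6J=\sum_{j=1}^2\Big(\|\omega_j\|^2+\|W\delta F_j(T)\|^2\Big)+2\big(\max\Lambda-\Lambda\big)+\|Wg(T)-Wg^0(T)\|^2 .
\]
The first assertion follows from Proposition \ref{prop:face}.

For a minimizer, $r^{(j)}(T)=-p_j(T)$ for $j=1,2$. By \eqref{eq:backward} and \eqref{eq:first}, $r^{(1)}+r^{(2)}=-1+O(T)$ uniformly on $Y\times[0,T]$. The values of $F^*(t)$ on $\Ys$ and $\Yf$ stay close to the independent vectors $\varepsilon\bphi(0)$ and $\varepsilon\bphi(1)$, so $f^{(1)}(t)$ and $f^{(2)}(t)$ are linearly independent. Both are constant on $\Ys$. The function $g(t)$ is not, because all neurons of $\Ys$ have the same velocity.
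\end{proof}

We shall need the dynamics of the third datum under a control in $\mathcal F$. Assume that $g_I$ has mean zero on $\Ys$, and let $G=(G_K)$ be the vector of the cell means of $g$. On $\Ys$ we have $g=g_I+G_{\Ys}$. By \eqref{eq:face}, therefore,
\begin{align}\label{eq:third}
\partial_tg(y,t)=\sigma\Big(a_M+\sum_Kc^*(y,K,t)|K|G_K(t)+\mathbf 1_{\Yf}(y)\int_{\Ys}c(y,z,t)g_I(z)\,dz\Big).
\end{align}

\section{A continuum of neurons - Arbitrary switching sets}\label{sec:sets}
We use the layout with three cells $\Ys,\Yf,\Yr$ of equal measure, where $\Yr$ has threshold $4$ and sign $1$. Let $(\phi_k)$ be an orthonormal basis of $L^2(Y)$ whose first elements span $\mathcal V$, and let $W$ have the kernel
\[
w(u,y)=\sum_k2^{-k}\phi_k(u)\phi_k(y).
\]
We use only that $W$ is injective and that the range of $W^*$ contains $\mathcal V$, so the identity would serve as well. The third input $g_I$ is uniformly distributed over $(-1,1)$ on $\Ys$ and vanishes elsewhere. We put $\Ys'=\{g_I>\frac13\}\subset\Ys$.

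\begin{theorem}\label{thm:sets}
Assume (A1)--(A3). There is $T_0=T_0(\sigma,A)>0$ such that the following holds whenever $0<|Y|T\le T_0$. There are three bounded inputs, two labels $P^{(1)},P^{(2)}$, a kernel $w\in L^2(Y\times Y)$ and sets $\Yf,\Ys'\subset Y$ of positive measure with this property. For every measurable $S\subset(0,T)$ there is a label $P^{(3)}=P_S^{(3)}$ for which:
\begin{enumerate}
\item $J$ has exactly one minimizer $(a_S,b_S)$ in $\mathscr C$, and it is non-degenerate;
\item $(a_S(y,t),b_S(y,z,t))$ is a vertex of $A$ almost everywhere;
\item almost everywhere on $\Yf\times\Ys'\times(0,T)$,
\[
b_S(y,z,t)=\begin{cases}b_M&\text{if }t\in S,\\b_m&\text{if }t\notin S.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the control.} Put $\beta(t)=(\gamma(t)-c_-)/\Delta\in(\frac13,\frac23)$. On $\Ys$ define
\[
c^{\max}=c_-+\Delta\,\mathbf 1_{\{g_I>1-2\beta\}},\qquad c^{\min}=c_-+\Delta\,\mathbf 1_{\{g_I<2\beta-1\}} .
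\]
Both have mean $\gamma(t)$. If $c:\Ys\to[c_-,c_+]$ has the same mean, then
\[
\int_{\Ys}(c^{\max}-c)\,g_I\,dz=\int_{\Ys}|c^{\max}-c|\,|g_I-1+2\beta|\,dz .
\]
So $c^{\max}$ is the unique maximizer of $\int_{\Ys}cg_I\,dz$ among such functions. Likewise $c^{\min}$ is the unique minimizer.

Let $(a_S,b_S)$ be the control in $\mathcal F$ whose weight $c=-b_S$ on $\Yf\times\Ys$ is $c^{\min}$ for $t\in S$ and $c^{\max}$ for $t\notin S$. It satisfies (2). It satisfies (3) because $|1-2\beta|<\frac13$. Let $g^0$ be its third trajectory, with cell means $G^0$, and choose the labels as in Proposition \ref{prop:third}. Only $P^{(3)}$ depends on $S$. Since $W$ is injective, it remains to show that a control in $\mathcal F$ with $g(T)=g^0(T)$ equals $(a_S,b_S)$.

\emph{Step 2: the final state determines the trajectory.} For a vector $G$ of cell means, let $\zeta_\pm(G)$ be the argument of $\sigma$ in \eqref{eq:third} for a neuron of $\Yr$ whose weight on $\Yf$ is $c_\pm$. These functions are affine, and $\zeta_\pm(0)=a_M$. Put
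\[
\Phi(G)=\sigma(\zeta_+(G))-\sigma(\zeta_-(G)).
\]
Suppose that $\dot\vartheta>0$; otherwise interchange $\zeta_+$ and $\zeta_-$ in the next formula. By \eqref{eq:feedback}, a neuron $y\in\Yr$ with $\lambda(y)=\vartheta(s)$, $s\in(0,T)$, switches exactly once, at depth $s$. Its final state is
\begin{align}\label{eq:record}
g(y,T)=\int_0^s\sigma(\zeta_+(G(t)))\,dt+\int_s^T\sigma(\zeta_-(G(t)))\,dt .
\end{align}
The map $\vartheta$ is a diffeomorphism onto a subinterval of $(\frac34,\frac54)$, and $\lambda$ is uniformly distributed. Hence $g(T)=g^0(T)$ implies that the right-hand sides of \eqref{eq:record} for $G$ and $G^0$ agree for almost all $s$. By continuity they agree for all $s$. Differentiating in $s$ gives
\[
\Phi(G(s))=\Phi(G^0(s)),\qquad0\le s\le T .
\]
Both $G$ and $G^0$ start at $0$ and stay in a ball of radius $CT$. At the origin, $\partial\Phi/\partial G_{\Yf}=\Delta|\Yf|\sigma_1>0$. For small $T_0$ the mean value theorem shows that $\delta G=G-G^0$ satisfies
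\[
|\delta G_{\Yf}|\le C\big(|\delta G_{\Ys}|+|\delta G_{\Yr}|\big).
\]
On the other hand, averaging \eqref{eq:third} over $\Ys$ and $\Yr$ gives
\[
|\delta\dot G_{\Ys}|+|\delta\dot G_{\Yr}|\le C|\delta G| .
\]
Gronwall's inequality now yields $G=G^0$.

\emph{Step 3: the trajectory determines the control.} Average \eqref{eq:third} over $\Yf$. As $\sigma$ is strictly increasing, for almost every $t\notin S$ the derivative $\dot G^0_{\Yf}(t)$ is the largest value this average can take at the state $G^0(t)$. By Step 1, that value is attained only if $c(y,\cdot,t)=c^{\max}$ on $\Ys$ for almost every $y\in\Yf$. For $t\in S$ the same argument applies with the smallest value and $c^{\min}$. Since $\dot G_{\Yf}=\dot G^0_{\Yf}$, the two controls coincide.
\end{proof}

There are sets $S$ such that both $S$ and its complement have positive measure in every interval. For these, the optimal weight has no point of continuity in depth, however it is modified on a null set. This happens for analytic activations such as $\tanh$, in contrast with the finite-dimensional theorem of \cite{S} recalled in the introduction. More generally, no compact class of controls as in \cite[Theorem 2]{MP} contains all the minimizers above, although their data lie in a compact set.

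\begin{corollary}\label{cor:compact}
In the setting of Theorem \ref{thm:sets} the following holds.
\begin{enumerate}[label=(\roman*)]
\item For every countable union $\mathcal K$ of compact subsets of $L^1((0,T);L^2(Y\times Y))$ there is $S$ with $b_S\notin\mathcal K$.
\item The labels $P_S^{(3)}$ form a relatively compact subset of $L^2(Y)$. There is a sequence of sets along which these labels converge, while the optimal weights stay at mutual $L^1$ distances bounded away from zero.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $S_n=\{t\in(0,T):\sin(2^n\pi t/T)>0\}$.

(i) The indicator functions form a closed subset $\mathcal M$ of $L^1(0,T)$. Let $S$ be measurable and $\delta=2^{-k}T$. The sets $S\triangle(S_n\cap(0,\delta))$, $n>k$, lie within distance $\delta$ of $S$ and have mutual distances $\delta/2$. So compact subsets of $\mathcal M$ have empty interior in $\mathcal M$. By Baire's theorem, countably many of them cannot cover $\mathcal M$. Averaging over $\Yf\times\Ys'$ maps compact sets to compact subsets of $L^1(0,T)$, and it maps $b_S$ to $b_m+\Delta\mathbf 1_S$. This proves (i).

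(ii) The function $g^0(T)-g_I$ is bounded independently of $S$, and it is constant on $\Ys$ and on $\Yf$. On $\Yr$ it is a function of $\lambda$, whose Lipschitz constant is bounded independently of $S$ by \eqref{eq:record}. Relative compactness follows from the Arzel\`a--Ascoli theorem. Since $|S_n\triangle S_k|=T/2$ for $n\ne k$, a subsequence of $(S_n)$ has the stated property.
\end{proof}

\begin{remark}
Theorem \ref{thm:sets} extends to more data. Add any further inputs, and take as their labels the outputs under $(a_S,b_S)$. This control is still the only minimizer.
\end{remark}

\section{Networks of finite width - The Fuller phenomenon}\label{sec:fuller}
The recording cell contains infinitely many different neurons. We now show that bounded variation in depth already fails at finite width.

\begin{theorem}\label{thm:fuller}
Assume (A1)--(A3). Divide $Y$ into eleven sets of equal measure, and let $W$ be the orthogonal projection onto the corresponding step functions. There is $T_0=T_0(\sigma,A)>0$ such that, whenever $0<|Y|T\le T_0$, there are step functions $f_I^{(j)},P^{(j)}$, $j=1,2,3$, and two of the eleven sets, $\Yf$ and $\Ys'$, with the following properties.
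\begin{enumerate}
\item The minimum of $J$ over $\mathscr C$ is attained by a network of width eleven. All minimizers are non-degenerate.
\item For every minimizer there are $T_*\in(0,T)$ and disjoint nonempty open intervals $I_1<I_2<\cdots$ converging to $T_*$ such that, almost everywhere on $\Yf\times\Ys'\times I_n$,
\[
b=b_m\ \text{ for odd }n,\qquad b=b_M\ \text{ for even }n .
\]
\item For almost every $t\in(T_*,T)$, the mean of $b$ over $\Yf\times\Ys'$ lies strictly between $b_m$ and $b_M$.
\end{enumerate}
\end{theorem}

By (1), every minimizer among networks of width eleven is also a minimizer in $\mathscr C$. For such a network, (2) and (3) describe a single entry of the weight matrix.

\subsection{Reduction to a problem with one control}
Let $m=\frac1{11}$. The source cell consists of three of the eleven sets, one of which we call $\Ys'$. Each of the other eight sets is a cell. There is no recording cell, and the layout is
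\[
\begin{array}{c|ccccccccc}
&\Ys&\Yf&Y_1&Y_2&Y_3&Y_4&Y_5&Y_6&Y_7\\\hline
\lambda&1/2&0&1/2&3/2&1/2&3/2&1/2&5/2&7/2\\
\ell&0&1&1&2&2&3&3&4&4\\
\iota&+&+&-&+&-&+&-&+&+
\end{array}
\]
For a number $x_0\in(0,T)$, to be chosen below, the third input is
\[
g_I=2\ \text{ on }\Ys',\qquad g_I=-1\ \text{ on }\Ys\setminus\Ys',\qquad g_I=\frac{x_0}{\Delta m}\ \text{ on }Y_2\cup Y_4,\qquad g_I=0\ \text{ elsewhere.}
\]

Fix a control in $\mathcal F$, and write $G_i$ for the mean of $g$ on $Y_i$. Neurons with $\lambda=k+\frac12$, $k=0,\dots,3$, have a common pre-activation $\xi_k$ in \eqref{eq:third}. Hence $G_{\Ys}=G_1=G_3=G_5$ and $G_2=G_4$ at all times. Introduce
\[
v=\Delta m\,(G_{\Yf}-G_1),\qquad x=\Delta m\,(G_2-G_1),\qquad q=(G_1,G_6,G_7).
\]
All cell means are linear functions of $(x,v,q)$, and they remain of size $O(T)$. When $\lambda$ passes from $k-\frac12$ to $k+\frac12$, only the weights on the cells with threshold $k$ change in \eqref{eq:pattern}. This gives the exact relations
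\begin{align}\label{eq:chain}
\xi_1-\xi_0=v,\qquad\xi_2-\xi_1=x,\qquad\xi_3-\xi_2=x .
\end{align}
Consequently
\[
\dot x=\Delta m\big(\sigma(\xi_0+v)-\sigma(\xi_0)\big)=k_1v,\qquad
\frac d{dt}(G_7-2G_6+G_2)=\operatorname{sign}(\sigma_2)\,k_2x^2,
\]
where
\[
k_1=\Delta m\int_0^1\sigma'(\xi_0+sv)\,ds,\qquad k_2=\operatorname{sign}(\sigma_2)\int_0^1\!\!\int_0^1\sigma''\big(\xi_1+(s+s')x\big)\,ds\,ds' .
\]
These are $C^1$ functions of $(x,v,q)$. For small $T_0$ they lie between positive constants.

For $y\in\Yf$ let $u(y,t)$ be the mean of $c(y,\cdot,t)$ over $\Ys'$. By \eqref{eq:face} the mean over $\Ys\setminus\Ys'$ is $(3\gamma-u)/2$, so that
\[
\int_{\Ys}cg_I\,dz=3m(u-\gamma).
\]
Outside $\Ys$, the weights \eqref{eq:pattern} are the same for $\lambda=0$ and $\lambda=\frac12$. Therefore
\[
\dot v=\fint_{\Yf}V(t,x,v,q,u(y,t))\,dy,\qquad
V=\Delta m\Big[\sigma\big(\xi_0+3m(\gamma-c_+)G_1+3m(u-\gamma)\big)-\sigma(\xi_0)\Big].
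\]
The function $V$ is of class $C^1$ and strictly increasing in $u$. Thus the average equals $V(t,x,v,q,u(t))$ for a unique measurable $u(t)\in[c_-,c_+]$, and
\begin{align}\label{eq:extreme}
u(t)=c_\pm\quad\Longleftrightarrow\quad c(\cdot,\cdot,t)=c_\pm\ \text{ a.e.\ on }\Yf\times\Ys'.
\end{align}
Conversely, every measurable $u:(0,T)\to[c_-,c_+]$ arises from a network of width eleven in $\mathcal F$. Indeed, $|\gamma-c_0|<\Delta/6$ ensures that $(3\gamma-u)/2\in[c_-,c_+]$. The same bound shows that, for small $T_0$,
\begin{align}\label{eq:range}
V|_{u=c_-}\le-\nu_0,\qquad V|_{u=c_+}\ge\nu_0,\qquad|V|\le C,
\end{align}
with a constant $\nu_0>0$.

We are led to the following problem with a free endpoint:
\begin{align}\label{eq:reduced}
\begin{cases}
\displaystyle\min_{u(t)\in[c_-,c_+]}\ \int_0^Tk_2x^2\,dt,\\[2mm]
\dot x=k_1v,\quad\dot v=V(t,x,v,q,u),\quad\dot q=\Omega(x,v,q),\\
(x,v,q)(0)=(x_0,0,0),
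\end{cases}
\end{align}
where $\Omega=(\sigma(\xi_0),\sigma(\xi_2),\sigma(\xi_3))$. Its trajectories are bounded, its velocity sets are compact and convex, and its running cost is continuous and independent of $u$. Under these conditions Filippov's theorem \cite{C} provides a solution.

\subsection{Chattering in the reduced problem}
The argument below rests on the scaling of Fuller's problem \cite{F,ZB}. We give it in full, since the coefficients and the bounds on $\dot v$ depend on time and on the state.

\begin{proposition}\label{prop:fuller}
If $x_0>0$ is sufficiently small, depending on $T$, then every solution of \eqref{eq:reduced} reaches $x=v=0$ at a first time $T_*\in(0,T)$ and stays there. Every left neighbourhood of $T_*$ contains an open interval on which $u=c_-$ and an open interval on which $u=c_+$.
\end{proposition}
\begin{proof}
Put $\rho=|v|+|x|^{1/2}$.

\emph{Step 1: an upper bound for the remaining cost.} We claim that there is $C_1$ such that, if $t+C_1\rho(t)\le T$, an optimal trajectory has cost at most $C\rho(t)^5$ on $[t,T]$. Write $\rho=\rho(t)$. By \eqref{eq:range}, every continuation of $v$ with $|\dot v|\le\nu_0$ is admissible. First bring $v$ to zero in time at most $\rho/\nu_0$. During this phase $|x|\le C\rho^2$. Then let $v$ be a symmetric triangular pulse of duration $L\rho$, with initial slope in $[-\nu_0,\nu_0]$. For the two extreme slopes $x$ changes by at least $\nu L^2\rho^2$, in opposite directions. If the constant $L$ is large, some intermediate slope leads to $x=v=0$, by continuity. Afterwards keep $v=0$. This continuation costs at most $C\rho^5$, which proves the claim.

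\emph{Step 2: a lower bound.} Along any trajectory, if $\rho(t)\ge R>0$ and $t+R\le T$, then
\begin{align}\label{eq:lower}
\int_t^{t+R}k_2x^2\,dt'\ge\nu R^5 .
\end{align}
To see this, fix $\delta\in(0,\frac12]$ with $\delta\sup k_1\le\frac14$. If $|v|<\delta R$ on $[t,t+R/2]$, then $|x(t)|\ge R^2/4$, and $|x|\ge R^2/8$ on that interval. Otherwise, since $|\dot v|\le C$, we have $|v|\ge\delta R/2$ on a subinterval of $[t,t+R]$ of length at least $\nu R$. There $x$ is monotone with speed at least $\nu R$. In both cases \eqref{eq:lower} follows.

\emph{Step 3: arrival in finite time.} Let $n\ge2C_1$ be an integer. Consider an optimal trajectory and a time $t$ with $\rho(t)>0$ and $t+n\rho(t)\le T$. If $\rho>\rho(t)/2$ on all of $[t,t+n\rho(t)/2]$, then \eqref{eq:lower} gives a cost of at least $n\nu(\rho(t)/2)^5$. For a large fixed $n$ this contradicts Step 1. So there is $t'\le t+n\rho(t)/2$, $t'>t$, with $\rho(t')\le\rho(t)/2$. In particular $t'+n\rho(t')\le t+n\rho(t)$, and the argument can be repeated. It follows that $\rho$ has a zero in $[t,t+n\rho(t)]$.

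Choose $x_0$ with $n\sqrt{x_0}<T$. Then $\rho$ has a first zero $T_*\in(0,T)$. By Step 1 the remaining cost is zero, so $x=v=0$ on $[T_*,T]$. For small $s>0$ we can apply the preceding conclusion at $t=T_*-s$. Together with $|\dot v|\le C$ this gives
\begin{align}\label{eq:scale}
\rho(T_*-s)\ge\frac sn,\qquad|v(T_*-s)|\le Cs,\qquad|x(T_*-s)|\le Cs^2 .
\end{align}

\emph{Step 4: the switching function.} We apply the Pontryagin principle for a free endpoint \cite{C} with the Hamiltonian
\[
H=k_2x^2+\mu k_1v+\psi V+\chi\cdot\Omega .
\]
It states that $u(t)$ minimizes $H$ for almost every $t$, where $(\mu,\psi,\chi)$ solves $\frac d{dt}(\mu,\psi,\chi)=-\nabla_{(x,v,q)}H$ and vanishes at $T$. Thus $u=c_-$ where $\psi>0$, and $u=c_+$ where $\psi<0$. With $\mathcal R=x^2+|\mu v|+|\psi|+|\chi|$, the adjoint equations have the form
\begin{align}\label{eq:adjoint}
\dot\mu=-2k_2x+O(\mathcal R),\qquad\dot\psi=-k_1\mu+O(\mathcal R),\qquad\dot\chi=O(\mathcal R).
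\end{align}
On $[T_*,T]$ they are linear and homogeneous, so all three multipliers vanish there. At $t=T_*-s$, Gronwall's inequality and \eqref{eq:scale} give $|\mu|+|\psi|+|\chi|\le Cs^3$. Inserting this into the last two equations gives $|\psi|+|\chi|\le Cs^4$, and hence $\mathcal R\le Cs^4$.

For $s\in[0,1]$ and small $h>0$, consider the rescaled functions
\[
\big(h^{-1}v,\;h^{-2}x,\;h^{-3}\mu,\;h^{-4}\psi\big)(T_*-hs).
\]
They are uniformly Lipschitz in $s$. Along a sequence $h\to0$ they converge uniformly to a limit $(\bar v,\bar x,\bar\mu,\bar\psi)$. The limit vanishes at $s=0$, and by \eqref{eq:scale} it is not identically zero. By \eqref{eq:reduced} and \eqref{eq:adjoint},
\begin{align}\label{eq:limit}
\bar x'=-\bar k_1\bar v,\qquad\bar\mu'=2\bar k_2\bar x,\qquad\bar\psi'=\bar k_1\bar\mu,
\end{align}
where $\bar k_1,\bar k_2>0$ are the values of $k_1,k_2$ at $T_*$.

Suppose that $\psi\ge0$ in a left neighbourhood of $T_*$. Then $\bar\psi\ge0$. On each compact subinterval of $\{\bar\psi>0\}$ the rescaled control eventually equals $c_-$, so $\bar v'\ge\nu_0$ there by \eqref{eq:range}. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this four times with \eqref{eq:limit}, we find $\bar\mu=\bar x=\bar v=\bar v'=0$ almost everywhere on $\{\bar\psi=0\}$. Hence $\bar v'\ge0$ almost everywhere on $[0,1]$. Integrating from $0$ gives, in turn,
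\[
\bar v\ge0,\qquad\bar x\le0,\qquad\bar\mu\le0,\qquad\bar\psi\le0 .
\]
So $\bar\psi\equiv0$, and by \eqref{eq:limit} the whole limit vanishes, a contradiction. The case $\psi\le0$ is symmetric. Therefore the continuous function $\psi$ takes both signs in every left neighbourhood of $T_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fuller}]
Choose $x_0$ as in Proposition \ref{prop:fuller}. Realize a solution of \eqref{eq:reduced} by a network of width eleven in $\mathcal F$, and let $g^0$ be its third trajectory. Choose the labels as in Proposition \ref{prop:third}, with $\omega_j=p_j(\cdot,T)$. They are step functions, and (1) follows.

Every minimizer of $J$ belongs to $\mathcal F$, and its final state $g(T)$ has the same cell means as $g^0(T)$. In particular, it has the same final value of $G_7-2G_6+G_2$, and therefore the same cost in \eqref{eq:reduced}. So its reduced control $u$ solves \eqref{eq:reduced}. Proposition \ref{prop:fuller} and \eqref{eq:extreme} give (2). On $(T_*,T)$ we have $\dot v=0$, so $u\in(c_-,c_+)$ by \eqref{eq:range}. With \eqref{eq:extreme} this gives (3).
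\end{proof}

We conclude with the consequence for the control sets proposed after \cite[Theorem 2]{MP}.

\begin{corollary}
For the data of Theorem \ref{thm:fuller} and every $B<\infty$, the infimum of $J$ over admissible networks of width eleven with total variation in depth at most $B$ is strictly larger than the minimum over all admissible networks of that width.
\end{corollary}
\begin{proof}
By Helly's theorem the restricted set is compact in $L^1$. By Gronwall's inequality $J$ is continuous on it, so the infimum is attained. By Theorem \ref{thm:fuller}(2), no global minimizer has bounded variation.
\end{proof}

\begin{remark}
In both examples the boundary property of \cite[Section 5]{MP} holds at every depth, since $a\equiv a_M$. The examples show that it cannot be strengthened to regularity in depth. At finite width it also cannot be strengthened to the statement that all weights are bang-bang. The data are special: the first two inputs are constant on $\Ys$, and the third label is fitted exactly. We make no claim about generic data, about $N=2$, or about piecewise linear activations, which do not satisfy (A2) and (A3).
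\end{remark}

\end{document}
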